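# Discovering All Most Specific Sentences by Halving

Claude

*Autonomous unpublished manuscript*

Gunopulos, Khardon, Mannila, Saluja, Toivonen, and Sharma proved that the most specific interesting sentences of a problem representable as sets can be found with few database queries and in time $N^{O(\log N)}$, where $N$ is the size of the border. Their proof relies on the hypergraph transversal algorithm of Fredman and Khachiyan.

We give a short proof that uses no outside result. It rests on a single recursive rule: split at a minimal set that contains more than half of the known minimal uninteresting sets. Every subproblem then retains at most half of them.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; H.2.8 [**Database Management**]: Database Applications—*data mining*

General Terms: Algorithms, Theory

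Additional Key Words and Phrases: Borders, maximal frequent sets, membership queries, monotone dualization

## 1. INTRODUCTION

Many patterns sought in data mining remain interesting when they are made more general. For example, every subset of a frequent set is frequent. The interesting patterns are then determined by the most specific ones, and it is desirable to find these without listing the rest.

The main theorem of Gunopulos et al. [2003, Theorem 30] says that this can be done in quasi-polynomial time, with one query for each minimal uninteresting set and $n$ queries for each maximal interesting set, where $n$ is the number of attributes. Their Dualize and Advance algorithm reduces the task to enumerating hypergraph transversals. The time bound is then imported from Fredman and Khachiyan [1996], and most of the difficulty lies in that step.

In this article we prove both bounds from first principles. The method keeps the maximal interesting sets and the minimal uninteresting sets found so far, and looks for a set whose status they leave undecided. To search inside a set $S$, it takes a minimal $Z\subseteq S$ that contains more than half of the listed uninteresting subsets of $S$. The search then continues either in a proper subset of $Z$ or in a set whose intersection with $Z$ is interesting. In both cases, at most half of the listed uninteresting sets remain.

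Splitting a search at a set $Z$ is an idea of Elbassioni [2008, 2020], who applies it to *balanced* sets and uses other machinery to find them or to do without them. Our contribution is to replace balance by minimality. A minimal set always exists, so one rule suffices. The proof needs no vertex frequencies, no critical edges, and no recurrence.

Section 2 fixes the model. Section 3 gives the algorithm and the complete proof. Section 4 compares it with earlier proofs, and Section 5 discusses its scope.

## 2. THEORIES, BORDERS, AND QUERIES

We work in the framework of Mannila and Toivonen [1997]. A problem consists of a language $\mathcal L$ ordered by specialization $\preceq$, a database $\mathbf r$, and an interestingness predicate $q$. It is *representable as sets* if $(\mathcal L,\preceq)$ is computably isomorphic to the lattice of subsets of a finite set $R$. We identify sentences with subsets of $R$ and put $n=|R|\ge1$. The largest number of immediate specializations of a sentence, $width(\mathcal L,\preceq)$, is then $n$.

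Every subset of an interesting set is interesting. The database is accessed only by *queries*, each of which asks whether one set is interesting. Let $MTh$ be the family of maximal interesting sets, and let $Bd^-$, the *negative border*, be the family of minimal uninteresting sets. Minimal and maximal always refer to inclusion. Write
$$M=|MTh|,\qquad K=|Bd^-|,\qquad N=M+K.$$

*Problem 1 (MaxTh).* Given $R$ and access to queries, compute $MTh$.

As in Gunopulos et al. [2003], the empty set is taken to be interesting without being tested,¹ so $M\ge1$. Running times exclude the evaluation of $q$ and the translation between sentences and sets. Logarithms are to base 2.

We use two standard greedy passes.

*Shrinking.* Suppose that a property holds for $S$ and is inherited by supersets within $S$. Try each element of $S$ once, and delete it if the property survives. A deletion that fails once would also fail later, so the result is a minimal subset with the property. This takes at most $n$ tests.

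*Extending.* Given an interesting set $X$, try each element of $R\setminus X$ once, and add it if the set stays interesting. For the same reason, the result $\mathrm{Extend}(X)$ belongs to $MTh$. This takes $n-|X|$ queries.

¹ Otherwise one preliminary query is added. It cannot always be saved. For $n=1$, the query bound of Theorem 7 would equal 1 both when no set is interesting and when every set is, and no single query certifies both cases.

## 3. THE HALVING ALGORITHM

The algorithm maintains two families, $\mathcal A\subseteq MTh$ and $\mathcal B\subseteq Bd^-$. Subsets of members of $\mathcal A$ are known to be interesting, and supersets of members of $\mathcal B$ are known to be uninteresting.

*Definition 2.* A set is *undecided* if it lies in no member of $\mathcal A$ and contains no member of $\mathcal B$. The *weight* $w(S)$ of a set $S$ is the number of members of $\mathcal B$ contained in $S$.

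*Definition 3.* Let $w(S)>0$. Shrink $S$ to a minimal subset $Z$ with $w(Z)>w(S)/2$, and pick any $B\in\mathcal B$ with $B\subseteq Z$. The *children* of $S$ are the sets
$$Z\setminus\{v\}\quad(v\in B)\qquad\text{and}\qquad S\setminus(Z\setminus A)\quad(A\in\mathcal A).$$

The following subroutine looks for an undecided set. It makes no queries and does not change $\mathcal A$ or $\mathcal B$.

*Algorithm Search(S).*

1. If $w(S)=0$, return $S$ if it is undecided, and fail if it is not.
2. Otherwise, run Search on the children of $S$ in turn. Return the first set found, and fail if all the calls fail.

The main algorithm turns each undecided set into a new border element.

*Algorithm All_Max.*

1. Set $\mathcal A:=\{\mathrm{Extend}(\emptyset)\}$ and $\mathcal B:=\emptyset$.
2. While Search$(R)$ returns a set $S$:
   - (a) Shrink $S$ to a minimal undecided set $X$.
   - (b) Query $X$. If it is interesting, add $\mathrm{Extend}(X)$ to $\mathcal A$. Otherwise, add $X$ to $\mathcal B$.
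3. Output $\mathcal A$.

Shrinking applies in Step 2(a) because any set between two undecided sets is undecided. That step makes no queries.

*Example 4.* Let $R=12345$, writing sets as strings, and let $Bd^-=\{12,23,34,45\}$. Then $MTh=\{135,14,24,25\}$. Suppose that every border element except $25$ has been found.

We have $w(R)=4$, and we may take $Z=1234$ and $B=12$. The children of $R$ are $234$, $134$, $135$, $145$, and $245$, with weights $2,1,0,1,1$. For $S=245$ we get $Z=B=45$, and $A=135$ gives the child $25$. This set has weight zero and is undecided.

### 3.1 Correctness and Complexity

In the two lemmas, $\mathcal A\subseteq MTh$ and $\mathcal B\subseteq Bd^-$ are arbitrary.

LEMMA 5. *Let $w(S)>0$.*

(i) *Every child of $S$ has weight at most $w(S)/2$.*

(ii) *If $S$ has an undecided subset, then so does some child of $S$.*

PROOF. (i) For $Z\setminus\{v\}$, this is the minimality of $Z$. The child $S\setminus(Z\setminus A)$ meets $Z$ in the interesting set $Z\cap A$, so it contains none of the members of $\mathcal B$ that lie in $Z$. Its weight is therefore at most $w(S)-w(Z)<w(S)/2$.

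(ii) Let $X\subseteq S$ be undecided. If $X\cap Z\subseteq A$ for some $A\in\mathcal A$, then $X\subseteq S\setminus(Z\setminus A)$. Otherwise $X\cap Z$ is itself undecided, since as a subset of $X$ it contains no member of $\mathcal B$. In particular it misses some $v\in B$, and so it lies in $Z\setminus\{v\}$. □

LEMMA 6. *Search$(R)$ returns an undecided set if one exists, and fails otherwise. It makes at most $2(2M)^{\lceil\log N\rceil}$ calls.*

PROOF. Since $w(R)\le K<N$, Lemma 5(i) bounds the depth of the recursion by $\lceil\log N\rceil$. For $B\in Bd^-$, the sets $B\setminus\{v\}$ with $v\in B$ each lie in a member of $MTh$. No member contains two of them, because their union is $B$. Hence
$$|B|\le M. \tag{1}$$
Thus each call has at most $2M$ children, and the bound on the number of calls follows.

Search returns only undecided sets. If one exists, Lemma 5(ii) gives a path in the recursion tree from $R$ to a set $S$ of weight zero that has an undecided subset. This $S$ contains no member of $\mathcal B$, and it lies in no member of $\mathcal A$ because its subset does not. So $S$ is undecided, and the search succeeds. □

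We can now prove the theorem of Gunopulos et al.

THEOREM 7. *For every problem representable as sets, All_Max computes $MTh$ and $Bd^-$ with at most*
$$|Bd^-|+width(\mathcal L,\preceq)\,|MTh|$$
*queries, in time $O\big(n^2N^2(2M)^{\lceil\log N\rceil}\big)$. In particular, the time is $O(n^2N^{\log N+4})$.*

PROOF. *Correctness.* Each round preserves $\mathcal A\subseteq MTh$ and $\mathcal B\subseteq Bd^-$. This is clear if $X$ is interesting, so suppose that it is not. A proper subset of $X$ contains no member of $\mathcal B$ and is not undecided. It therefore lies in a member of $\mathcal A$ and is interesting. Hence $X\in Bd^-$.

The set added in a round is new, because $X$ was undecided. So Search$(R)$ is run at most $N$ times. Every member of $MTh\setminus\mathcal A$ is undecided, being maximal interesting, and so is every member of $Bd^-\setminus\mathcal B$, being minimal uninteresting. By Lemma 6, the algorithm stops with $\mathcal A=MTh$ and $\mathcal B=Bd^-$.

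*Queries.* Each member of $\mathcal B$ costs one query, and the first member of $\mathcal A$ costs $n$. From then on $\mathcal A$ is nonempty, so $X\neq\emptyset$, and each further member of $\mathcal A$ costs $1+n-|X|\le n$. The total is at most $K+nM$.

*Time.* Computing a weight or testing whether a set is undecided takes time $O(nN)$. A call of Search therefore takes time $O(n^2N)$, apart from its recursive calls, and so do Steps 1, 2(a), and 2(b). Multiplying by the number of calls in Lemma 6 and by the $N$ runs gives the first bound. The second follows from $(2M)^{\lceil\log N\rceil}\le(2N)^{\log N+1}=2N^{\log N+2}$. □

Gunopulos et al. write the time as $N^{O(\log N)}$, leaving implicit the polynomial cost of handling sets. Some dependence on $n$ is unavoidable: if $R$ is interesting, then $N=1$ and the answer has $n$ elements. If interestingness depends on every attribute, then each attribute occurs in a member of $Bd^-$. In that case (1) gives $n\le KM$, and our bound is literally $N^{O(\log N)}$.

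### 3.2 Using a Transversal Subroutine

The same argument gives the reduction to transversal enumeration in Gunopulos et al. [2003, Theorem 29]. The sets that lie in no member of $\mathcal A$ are the *transversals* of $\{R\setminus A: A\in\mathcal A\}$, that is, the sets that meet all these complements. A minimal transversal has only interesting proper subsets, so it is undecided unless it belongs to $\mathcal B$. Conversely, every undecided set contains a minimal transversal, which cannot belong to $\mathcal B$.

Thus Search$(R)$ may be replaced by any incremental enumerator of minimal transversals, stopped at its first output outside $\mathcal B$. The enumerator is run at most $N$ times, each time on at most $M$ edges and for at most $K+1$ outputs. The query bound is unchanged.

## 4. RELATED WORK

The loop in All_Max is the joint generation scheme of Bioch and Ibaraki [1995] and Gurvich and Khachiyan [1999], with queries charged as in Gunopulos et al. [2003]. Inequality (1) is also standard [Fredman and Khachiyan 1996]. Proofs of Theorem 7 differ in how they find an undecided set, which is the problem of monotone duality testing.

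Fredman and Khachiyan [1996] give two algorithms. Their bound for the simpler one is $N^{O(\log^2N)}$, which is too weak for the theorem. The other achieves $N^{O(\log N/\log\log N)}$. It chooses among three decompositions according to the frequencies of a variable in the two families, and is analyzed through recurrences in the product of their sizes.

The closest work is that of Elbassioni [2008], for which we follow the generalized presentation in Elbassioni [2020]. Proposition 4 there is the dichotomy used in Lemma 5(ii): the intersection of an undecided set with $Z$ is either undecided or contained in a member of $\mathcal A$. The estimate $w(S)-w(Z)$ in Lemma 5(i) appears there too. That algorithm recurses on $Z$ itself, so it needs $w(Z)/w(S)$ to be bounded away from both 0 and 1. Such a set need not exist.

*Example 8.* Let $\mathcal B$ consist of all subsets of $R$ of size $n-1$, where $n\ge2$. Then $w(R)=n$, while every proper subset of $R$ has weight at most 1.

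Elbassioni's algorithm therefore computes the high-degree vertices of both families. Depending on the outcome, it branches on a single vertex, or it constructs a balanced set for one family, or it does so for the other. Its analysis solves two recurrences. Fixing its thresholds at constants would shorten the calculation, but the construction of balanced sets and the case analysis would remain. Definition 3 removes both. It places no upper bound on $w(Z)$, since the recursion visits only proper subsets of $Z$, and these are light by minimality. In Example 8 it simply takes $Z=R$. We know of no earlier use of this choice.

Recursion of logarithmic depth was obtained by Boros and Makino [2009] and by Gottlob and Malizia [2018], both influenced by work of Gaur. Their halving comes from vertex frequencies. Gottlob and Malizia keep track of included and excluded vertices, follow a minimal missing transversal, branch over the edges that witness the criticality of its vertices, and finish with a separate check based on majorities. Lemma 5 applies to any undecided set, a subproblem is a single set $S$, and a leaf is tested as it stands. A further quasi-polynomial algorithm, due to Mary [2024], passes through the VC-dimension.

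Several of these works prove more than Theorem 7 requires, and we do not match their sharper bounds. Elbassioni et al. [2026] test duality in time $N^{O(\sqrt{\log N/\log\log N})}$, up to a polynomial in $n$, by a considerably longer argument. Kobayashi et al. [2026] show that this order of the exponent is optimal under the Exponential Time Hypothesis.

## 5. DISCUSSION

We have derived the time and query bounds for discovering all most specific sentences from one halving lemma. The only tool is the greedy pass, which is used to choose $Z$, to choose the next query, and to reach a maximal interesting set.

The proof uses little of the subset lattice. Suppose that the sentences are the down-sets of a partial order on $R$, so that they form an arbitrary finite distributive lattice. Whenever elements are deleted, delete everything above them as well, and let $v$ in Definition 3 range over the maximal elements of $B$. A down-set that avoids an element avoids everything above it, so Lemma 5 keeps its proof. The argument for (1) bounds the number of maximal elements of $B$, so Lemma 6 holds as well. This recovers quasi-polynomial duality testing over distributive lattices, which Elbassioni [2020] proved with a smaller exponent.

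It would be interesting to know whether an argument of similar length can reach the optimal exponent.
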